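\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm i}
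\newcommand{\T}{^{\mathsf T}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}

\title{\textbf{Splitting a Quantum Memory:\\
A Kac--Bernstein Theorem without Output Independence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two independent finite-mode bosonic inputs, each with a quantum memory,
meet at a beam splitter. We ask when the memories can be redistributed so
that each output receives all the side information that concerns it. The
outputs need not be independent, even conditionally. Assuming Carleman's
moment condition on the input quadratures, we prove that this is possible
exactly when, given a classical memory label, each input arises by sending
halves of two-mode squeezed vacua through a linear bosonic channel. The
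squeezing parameters and the linear part of the channel are common to both
inputs and all labels, while the noise is arbitrary. Every other pair
satisfying the moment condition loses a fixed amount of mutual information
per copy, even under collective processing. The moment condition is sharp:
beyond it, maximally entangled qubit memories can be split exactly.
\end{abstract}

\section{Introduction}

Two independent random vectors whose sum and difference are independent
must be Gaussian, with equal covariances \cite{Kac,Bernstein}. The same is
true of two bosonic systems mixed on a balanced beam splitter
\cite{Springer,Cuesta}. Hosseini, Zhao and Hayashi \cite{HZH} recently
added quantum side information to this theorem. They attach a memory $U_i$
to each input $A_i$ and study the condition
\begin{equation}\label{eq:markov}
I(A_+:A_-\mid U_1U_2)=0
\end{equation}
on the outputs $A_\pm$. For finite physical energies and finite memory
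entropies, they show that \eqref{eq:markov} holds exactly when, given a
classical memory label, both inputs are displacements of one Gaussian state
of the physical system and some thermal memory modes.

By the structure of quantum Markov chains \cite{HJPW,JP}, condition
\eqref{eq:markov} makes two assertions. First, the memory can be divided
into a share holding all its information about $A_+$ and a share holding
all its information about $A_-$. Second, the two outputs with their shares
are independent given a classical label. A classical memory can be copied,
so classically the first assertion is empty and Gaussianity comes entirely
from the second. A quantum memory cannot in general be broadcast
\cite{Barnum,PHH}. We therefore ask what the first assertion implies by
itself.

Put $U=U_1U_2$ and let $\omega$ be the output state. We say that the memory
\emph{splits} if some channel from $U$ to two copies $U_+U_-$ of $U$
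reproduces $\omega_{A_+U}$ on $A_+U_+$ and $\omega_{A_-U}$ on $A_-U_-$.
Nothing is required of the correlations between these two pairs. We show
that splitting is equivalent to the commutation relation \eqref{eq:M}
below. In \cite{HZH} this relation is used together with an operator
Bernstein equation, from which the Weyl operators on the memory are
obtained. Here that equation is unavailable, and we solve \eqref{eq:M}
alone.

Our main result, Theorem~\ref{thm:main}, says that the oscillators appear
nevertheless. Suppose that the input quadratures satisfy Carleman's moment
condition; a finite exponential moment is enough. Then the memory splits if
and only if
\begin{equation}\label{eq:intro-normal}
\rho_i\simeq\bigoplus_j p_j^{(i)}\,
(\Lambda_j^{(i)}\otimes\id_Q)(\psi_{Q'Q})\otimes\nu_j^{(i)},
\qquad i=1,2.
\end{equation}
Here $\psi_{Q'Q}$ is a finite or countable product of two-mode squeezed
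vacua, the same for both inputs. The channels $\Lambda_j^{(i)}:Q'\to A_i$
are linear bosonic channels \cite{HolevoWerner} with a common linear part.
Their noise may be non-Gaussian and may depend on $i$ and $j$. Thus
splitting forces the nonclassical part of the memory to consist of linearly
coupled thermal oscillators. The independence in \eqref{eq:markov} adds
only that the noise is Gaussian with a common covariance.

The mutual information lost in the best division of the memory is additive
over copies, so the same classification governs asymptotically lossless
splitting. Under the moment condition, we also deduce a no-broadcasting
theorem for finite-dimensional memories and determine all beam-splitter
outputs with zero Markov gap. The condition cannot be relaxed: every
log-convex moment bound violating it admits entangled finite-dimensional
memories that split (Theorem~\ref{thm:sharp}). For arbitrary inputs we
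obtain the normal form near the origin of phase space, but we do not
classify the exceptional solutions globally.

The closest earlier work is \cite{HZH}, whose setting and normalized
characteristic functions we adopt. The link between broadcasting and
commuting algebras is due to Lindblad \cite{Lindblad} and Koashi and Imoto
\cite{KI}; see \cite{Kuramochi} for infinite dimensions. The
no-local-broadcasting theorems \cite{PHH,LuoSun} treat two receivers
interested in the same system, and admit only classical solutions. Mehrabi,
Lami and Wilde \cite{MLW} observed that two copies of a linear channel,
placed between beam splitters, do not signal across the ports. This is
close to the easy direction of our theorem. Their Kac--Bernstein theorem
for channels assumes product outputs. Our main new step shows that
positivity forces the commutation phases in \eqref{eq:M} to be bilinear. We
then identify the thermal modes without the energy and entropy assumptions
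of \cite{HZH}.

\textbf{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation and defines the splitting problem.
Section~\ref{sec:main} contains the statements and their consequences.
Section~\ref{sec:bridge} reduces splitting to \eqref{eq:M}.
Section~\ref{sec:linear} extracts Weyl operators from \eqref{eq:M}, and
Section~\ref{sec:thermal} shows that they act on thermal modes.
Section~\ref{sec:global} completes the classification, and
Section~\ref{sec:sharp} proves sharpness. The appendix treats the Markov
gap.

\section{Preliminaries and Definitions}
\label{sec:prelim}

\subsection{Bosonic conventions}

We work with density operators on separable Hilbert spaces. Inner products
are linear in the second argument. The system $A$ has $n<\infty$ modes and
quadratures $R_1,\dots,R_d$, where $d=2n$. With $\Omega$ the standard
symplectic matrix,
\[
W(s)=e^{\ii s\T R},\qquad W(s)W(t)=e^{-\ii s\T\Omega t/2}W(s+t),
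\qquad s,t\in\R^d.
\]
The standard basis of $\R^d$ is $e_1,\dots,e_d$.

A \emph{thermal factor} is specified by a countable, possibly finite or
empty, set $\cI$ and numbers $0<q_\ell<1$ with $\sum_{\ell\in\cI}q_\ell<\infty$.
It consists of the Fock space $\cH_Q=\cF(\ell^2(\cI;\C))$ and the faithful
state
\[
\tau_Q=\bigotimes_{\ell\in\cI}\tau(q_\ell),\qquad
\tau(q)=(1-q)\sum_{m\ge0}q^m|m\rangle\langle m|.
\]
On $\cH_Q$ we use the displacement operators $D(z)=e^{a^*(z)-a(z)}$,
$z\in\ell^2(\cI;\C)$. They act irreducibly and satisfy
\begin{equation}\label{eq:D}
\begin{gathered}
D(z)D(w)=e^{-\ii\Ima\ip zw}D(z+w),\qquad
\tau_Q^{\ii u}D(z)\tau_Q^{-\ii u}=D\bigl((q_\ell^{\ii u}z_\ell)_\ell\bigr),\\
\Tr[\tau_QD(z)]=e^{-\norm z_\tau^2},\qquad
\norm z_\tau^2:=\sum_\ell\Bigl(\frac{q_\ell}{1-q_\ell}+\frac12\Bigr)|z_\ell|^2.
\end{gathered}
\end{equation}
In the number basis, $D(z)\T=D(-\bar z)$. We write $\psi_{Q'Q}$ for the
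canonical purification of $\tau_Q$ in that basis. It is a product of
two-mode squeezed vacua.

A state $\rho_A$ satisfies \emph{Carleman's condition} if the numbers
$M_{k,m}:=(\Tr\rho_AR_k^{2m})^{1/2}$ are finite and
\begin{equation}\label{eq:carleman}
\sum_{m\ge1}M_{k,m}^{-1/m}=\infty,\qquad k=1,\dots,d.
\end{equation}
This holds if $\Tr\rho_Ae^{\varepsilon|R_k|}<\infty$ for some
$\varepsilon>0$ and all $k$. We need the Denjoy--Carleman theorem in the
following form \cite[Theorems~19.10 and~19.11]{Rudin}. Let $(M_m)$ be a
positive log-convex sequence with $M_0=1$. Consider the smooth functions on
$\R$ with $\norm{f^{(m)}}_\infty\le c^{m+1}M_m$ for some $c=c(f)$ and all
$m$. If $\sum_mM_m^{-1/m}=\infty$, such a function that vanishes on an
interval is zero. If the sum is finite, the class contains a nonzero
function of compact support.

\subsection{The splitting experiment}

For $i=1,2$, let $\rho_i$ be a state on $A_iU_i$, with $A_i$ a copy of $A$.
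We restrict $U_i$ to the support of its marginal $\mu_i$. The balanced beam
splitter $B$ is defined by
\[
B^*(W(s)\otimes W(t))B
=W\Bigl(\frac{s+t}{\sqrt2}\Bigr)\otimes W\Bigl(\frac{s-t}{\sqrt2}\Bigr).
\]
Applied to $A_1A_2$ in the state $\rho_1\otimes\rho_2$, it gives a state
$\omega$ on $A_+A_-U$, where $U=U_1U_2$.

For a channel $\cS:U\to U_+U_-$, let $\cS_\pm$ be its marginal channels.
The memory \emph{splits} if there is such a channel, with $U_\pm$ copies of
$U$, for which
\begin{equation}\label{eq:split}
(\id\otimes\cS_+)(\omega_{A_+U})=\omega_{A_+U},\qquad
(\id\otimes\cS_-)(\omega_{A_-U})=\omega_{A_-U}.
\end{equation}
When $I(A_\pm:U)_\omega<\infty$, the \emph{splitting loss} is
\begin{equation}\label{eq:loss}
\Delta(\omega):=I(A_+:U)+I(A_-:U)
-\sup_{\cS}\bigl[I(A_+:U_+)+I(A_-:U_-)\bigr].
\end{equation}
The supremum is over all channels from $U$ to all pairs of systems
$U_+U_-$. Data processing gives $\Delta\ge0$. If both inputs satisfy
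\eqref{eq:carleman}, the outputs have finite energy, and so
$I(A_\pm:U)\le2S(A_\pm)<\infty$.

\subsection{Normalized characteristic functions and modular invariance}

Consider one input $\rho$, with faithful memory marginal
$\mu=\sum_r\kappa_r|r\rangle\langle r|$. Following \cite{HZH}, define $K(s)$
and its modular translates by
\begin{equation}\label{eq:K}
\begin{gathered}
\Phi(s):=\Tr_A[\rho(W(s)\otimes I)]=\mu^{1/2}K(s)\mu^{1/2},\\
K^{(u)}(s):=\alpha_u(K(s)),\qquad \alpha_u(X):=\mu^{\ii u}X\mu^{-\ii u}.
\end{gathered}
\end{equation}
The function $\Phi$ determines $\rho$. A superscript $(u)$ always denotes a
modular translate. We use the following Stinespring form of $K$.

\begin{lemma}[Dilation]\label{lem:dilation}
There are an isometry $J$ and strongly continuous unitaries $\widetilde W(s)$
such that
\[
K(s)=J^*\widetilde W(s)J,\qquad
\widetilde W(s)\widetilde W(t)=e^{\ii s\T\Omega t/2}\widetilde W(s+t).
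\]
In particular, $K$ is a strongly continuous family of contractions with
$K(0)=I$ and $K(-s)=K(s)^*$. If $\widetilde W(he_k)=e^{\ii h\widetilde R_k}$
and $M_{k,m}<\infty$, then
\begin{equation}\label{eq:moments}
\norm{\widetilde R_k^{\,m}J|r\rangle}\le\kappa_r^{-1/2}M_{k,m}.
\end{equation}
Moreover, $\rho$ is obtained from the canonical purification of $\mu$ by
applying to the purifying system a channel $\Lambda$ with
$\Lambda^*(W(s))=K(s)\T$.
\end{lemma}

\begin{proof}
Purify $\rho$ as $\sum_r\sqrt{\kappa_r}\,\psi_r\otimes|r\rangle$, with
orthonormal $\psi_r\in\cH_A\otimes\cH_E$. Then
\begin{equation}\label{eq:entries}
\langle r|K(s)|r'\rangle=\ip{\psi_{r'}}{(W(s)\otimes I)\psi_r}.
\end{equation}
Fix a conjugation on $\cH_A\otimes\cH_E$. Set $J|r\rangle=\overline{\psi_r}$
and $\widetilde W(s)=(W(s)\otimes I)\T$. Inequality \eqref{eq:moments}
follows from $\sum_r\kappa_r\norm{R_k^m\psi_r}^2=M_{k,m}^2$. Finally, take
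$\Lambda(X)=\Tr_E[SXS^*]$, where $S|r\rangle=\psi_r$.
\end{proof}

We write $K_i$ for the function of input $i$. The \emph{modular commutation
relation} of \cite{HZH} is
\begin{equation}\label{eq:M}
\bigl[K_1^{(u)}(s)\otimes K_2^{(u)}(s),\;
K_1^{(v)}(t)\otimes K_2^{(v)}(-t)\bigr]=0
\quad(s,t\in\R^d,\ u,v\in\R).\tag{M}
\end{equation}
We call the pair of inputs \emph{regular} if both physical marginals
satisfy \eqref{eq:carleman}, or if all the operators $K_1(s),K_2(s)$ are
injective.

The next lemma is known. It combines Takesaki's theorem \cite{Takesaki}
with the form of normal conditional expectations on $\cB(\cH)$; see
\cite{JP} and \cite[Section~3.3]{Kuramochi}.

\begin{lemma}[Modularly invariant algebras]\label{lem:blocks}
Let $\mu$ be a faithful state on $\cH$. A von Neumann algebra
$\cN\subset\cB(\cH)$ is invariant under all $\alpha_u$ if and only if it is
the range of a normal $\mu$-preserving conditional expectation
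$\mathcal E$. In that case there is a countable decomposition
\[
\cH\simeq\bigoplus_j\cH_j\otimes\cK_j,\qquad
\cN=\bigoplus_j\cB(\cH_j)\otimes I,\qquad
\mu=\bigoplus_jp_j\,\varrho_j\otimes\nu_j,
\]
and $\mathcal E(X)=\bigoplus_j\Tr_{\cK_j}[(I\otimes\nu_j)\Pi_jX\Pi_j]\otimes I$,
where $\Pi_j$ projects onto the $j$th block.
\end{lemma}

The formula for $\mathcal E$ shows that its predual satisfies
\begin{equation}\label{eq:symmetric}
\mathcal E_*(\mu^{1/2}X\mu^{1/2})=\mu^{1/2}\mathcal E(X)\mu^{1/2}.
\end{equation}

\section{Main theorem}
\label{sec:main}

\begin{theorem}[Memory splitting theorem]\label{thm:main}
For a regular pair of independent inputs, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The memory splits.
\item Relation \eqref{eq:M} holds.
\item There are a thermal factor $(\cH_Q,\tau_Q)$ and a real-linear map
$L:\R^d\to\ell^2(\cI;\C)$, common to both inputs, such that, up to unitaries
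on the memories,
\begin{gather}
\cH_{U_i}\simeq\cH_Q\otimes\bigoplus_j\cK_j^{(i)},\qquad
\rho_i\simeq\bigoplus_jp_j^{(i)}\,
(\Lambda_j^{(i)}\otimes\id_Q)(\psi_{Q'Q})\otimes\nu_j^{(i)},
\label{eq:normal}\\
\Lambda_j^{(i)*}(W(s))=\varphi_j^{(i)}(s)\,D(Ls)\T .\label{eq:linear}
\end{gather}
Here the sums are countable, the $p_j^{(i)}>0$ are probabilities,
$\nu_j^{(i)}$ is a faithful state on $\cK_j^{(i)}$, the
$\Lambda_j^{(i)}:Q'\to A_i$ are channels, and the $\varphi_j^{(i)}$ are
scalar functions.
\end{enumerate}
If $I(A_\pm:U)_\omega<\infty$, then
$\Delta(\omega^{\otimes N})=N\Delta(\omega)$ for all $N$, and these
conditions are also equivalent to $\Delta(\omega)=0$.
\end{theorem}

In terms of the normalized functions, (iii) reads
\begin{equation}\label{eq:Knormal}
\mu_i=\tau_Q\otimes\bigoplus_jp_j^{(i)}\nu_j^{(i)},\qquad
K_i(s)=D(Ls)\otimes\bigoplus_j\varphi_j^{(i)}(s)I .
\end{equation}
Regularity is used only in (ii)$\Rightarrow$(iii). For arbitrary inputs,
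(ii) still implies \eqref{eq:Knormal} for all $s$ in a neighborhood of the
origin.

\begin{proof}[Proof roadmap]
Proposition~\ref{prop:bridge} proves (i)$\Leftrightarrow$(ii) and the
statements about $\Delta$. Propositions~\ref{prop:linear}
and~\ref{prop:thermal} derive \eqref{eq:Knormal} near the origin from (ii).
Section~\ref{sec:global} extends it to all of $\R^d$, shows that it is
equivalent to (iii), and proves (iii)$\Rightarrow$(ii).
\end{proof}

\begin{theorem}[Sharpness of the moment condition]\label{thm:sharp}
Let $(M_m)$ be positive and log-convex, with $M_0=1$ and
$\sum_mM_m^{-1/m}<\infty$. Let $\mu$ be any faithful state on $\C^N$, where
$2\le N<\infty$. There is a pure state $\rho$ of one mode and $\C^N$, with
memory marginal $\mu$, such that
\[
(\Tr\rho_AR_k^{2m})^{1/2}\le c^mM_m\qquad(k=1,2,\ m\ge1)
\]
for some $c$, and such that the memory splits for $\rho_1=\rho_2=\rho$.
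This pair is not of the form \eqref{eq:normal}.
\end{theorem}

Take $M_m=(m!)^{1/\beta}$ with $0<\beta<1$. Then the counterexample has
$\Tr\rho_Ae^{\varepsilon|R_k|^\beta}<\infty$ for some $\varepsilon>0$. For
$\beta=1$ the same bound implies Carleman's condition.

\begin{corollary}[Finite-dimensional memory]\label{cor:finite}
Suppose that both inputs satisfy Carleman's condition and that one memory
is finite-dimensional. Then the memory splits if and only if each input has
the form $\sum_r\kappa_r\,\rho_A^r\otimes|r\rangle\langle r|$ for an
orthonormal basis of its memory. Otherwise $\Delta(\omega)>0$.
\end{corollary}

\begin{proof}
A nontrivial Fock space is infinite-dimensional, so $\cI$ is empty in
\eqref{eq:normal}. Each $\Lambda_j^{(i)}$ then prepares a state of $A_i$,
and it remains to diagonalize the $\nu_j^{(i)}$. Conversely, states of the
stated form satisfy (iii) with $\cI$ empty.
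\end{proof}

\begin{example}[Splitting without conditional independence]
Take a two-mode squeezed vacuum on $Q'Q$. Mix $Q'$ with an arbitrary
ancilla state at a fixed transmissivity $\eta\in(0,1)$, and call the
transmitted mode $A$. Two such inputs with equal squeezing and equal $\eta$
satisfy (iii), even if their ancillas differ. If the ancillas are single
photons and $\eta$ is near $1$, the inputs are entangled and non-Gaussian.
Their functions $\varphi$ have zeros, so \eqref{eq:markov} fails by
\cite[Theorem~3.1]{HZH}. In contrast, two pure two-mode squeezed vacua with
unequal squeezing have $\Delta>0$, since for pure inputs \eqref{eq:normal}
forces $\mu_1\simeq\tau_Q\simeq\mu_2$.
\end{example}

\begin{remark}[The role of independence]
Besides \eqref{eq:M}, condition \eqref{eq:markov} gives the operator
Bernstein equation
\[
K_1(s+t)\otimes K_2(s-t)=K_1(s)K_1(t)\otimes K_2(s)K_2(-t).
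\]
By \cite[Proposition~4.3]{HZH}, which needs no finiteness assumption, this
equation implies $K_i(s)=e^{-s\T Gs/4}V_i(s)$. Here $G$ is common to the
inputs, and the $V_i$ are strongly continuous unitary families with
multiplier $e^{-\ii s\T\Theta t/2}$, $\Theta$ antisymmetric. The pair is
therefore regular, and \eqref{eq:Knormal} applies. Put
$\epsilon(s)=e^{s\T Gs/4}\varphi_j^{(i)}(s)$. The symmetric function
$\epsilon(s)\epsilon(t)/\epsilon(s+t)$ is the exponential of an
antisymmetric bilinear form, so it equals $1$. Thus
$\varphi_j^{(i)}(s)=\exp(-s\T Gs/4+\ii s\T b_j^{(i)})$, and all the
$\Lambda_j^{(i)}$ are displacements of one Gaussian channel. This recovers
the implication (ii)$\Rightarrow$(iii) of \cite[Theorem~3.1]{HZH}, now with
no assumption on energies or memory entropies.
\end{remark}

The last consequence does not mention memories. For a state $\zeta_{XY}$,
the reflected entropy $S_R(X:Y)$ is the entropy of $XX^*$ in the canonical
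purification on $XYX^*Y^*$ \cite{DF}. The \emph{Markov gap} is
$S_R(X:Y)-I(X:Y)\ge0$ \cite{HPS}. Its zeros in finite dimensions are
described in \cite{Zou}.

\begin{corollary}[Zero Markov gap]\label{cor:gap}
Let $\rho_{A_1},\rho_{A_2}$ be independent $n$-mode states satisfying
Carleman's condition. Their balanced beam-splitter output has zero Markov
gap if and only if
\begin{equation}\label{eq:gap}
\rho_{A_i}=\Gamma\bigl(D(z_i)\tau_QD(z_i)^*\otimes
|\phi_i\rangle\langle\phi_i|\bigr)\Gamma^*,\qquad i=1,2.
\end{equation}
Here $\Gamma$ is a common symplectic Gaussian unitary, $\tau_Q$ is a common
thermal state of $m$ modes with $0\le m\le n$, $z_i\in\C^m$, and the $\phi_i$
are unit vectors on the other $n-m$ modes. For $n=1$, either both inputs
are pure, or both are Gaussian with equal covariances.
\end{corollary}

The proof is given in Appendix~\ref{app:gap}.

\section{The modular commutation relation}
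\label{sec:bridge}

We first translate splitting into \eqref{eq:M}. The argument adapts
Lindblad's proof of the no-broadcasting theorem \cite{Lindblad} to two
different families of states.

\begin{proposition}[Splitting reduction]\label{prop:bridge}
For arbitrary inputs, the memory splits if and only if \eqref{eq:M} holds.
If $I(A_\pm:U)_\omega<\infty$, this is equivalent to $\Delta(\omega)=0$, and
$\Delta(\omega^{\otimes N})=N\Delta(\omega)$.
\end{proposition}

\begin{proof}
Put $\mu=\mu_1\otimes\mu_2$. The partial characteristic functions of
$\omega_{A_\pm U}$ are
\[
\Phi_\pm(s)=\mu^{1/2}F_\pm(s)\mu^{1/2},\qquad
F_\pm(s)=K_1(s/\sqrt2)\otimes K_2(\pm s/\sqrt2).
\]
Thus \eqref{eq:split} says that $\cS_\pm$ fixes every $\Phi_\pm(s)$, and
\eqref{eq:M} says that $[F_+^{(u)}(s),F_-^{(v)}(t)]=0$.

Assume \eqref{eq:M}, and apply Lemma~\ref{lem:blocks} to the algebra
generated by the $F_+^{(u)}(s)$. Each $F_-(t)$ lies in its commutant
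$\bigoplus_jI\otimes\cB(\cK_j)$. Let $\cS$ measure $j$, send $\cH_j$ to $U_+$
together with a fresh copy of $\nu_j$, and send $\cK_j$ to $U_-$ together
with a fresh copy of $\varrho_j$. The operator $\Phi_+(s)$ has the form
$\bigoplus_jX_j\otimes\nu_j$, and $\Phi_-(s)$ has the form
$\bigoplus_j\varrho_j\otimes Y_j$. Hence \eqref{eq:split} holds.

For the converse, assume only that \eqref{eq:split} holds in the trace-norm
limit along a sequence of channels. Let $\mathcal T$ be a cluster point of
their duals in the topology of pointwise ultraweak convergence. It is
unital and completely positive. The maps
$\mathcal T_+(X)=\mathcal T(X\otimes I)$ and
$\mathcal T_-(X)=\mathcal T(I\otimes X)$ satisfy
\begin{equation}\label{eq:preserve}
\Tr[\Phi_\pm(s)\mathcal T_\pm(X)]=\Tr[\Phi_\pm(s)X].
\end{equation}
Taking $s=0$, we see that they preserve the faithful state $\mu$, and are
therefore normal. By the mean ergodic theorem \cite{KN}, the fixed points of
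$\mathcal T_\pm$ form a von Neumann algebra $\cN_\pm$, and the Ces\`aro means
of its powers converge pointwise ultraweakly to a normal conditional
expectation $\mathcal E_\pm$ onto $\cN_\pm$. Identity \eqref{eq:preserve}
passes to $\mathcal E_\pm$. By \eqref{eq:symmetric}, $F_\pm(s)\in\cN_\pm$, and
by Lemma~\ref{lem:blocks} the same holds for all modular translates. If
$X\in\cN_+$, then $X^*X$ and $XX^*$ are also fixed by $\mathcal T_+$. So
$X\otimes I$ lies in the multiplicative domain of $\mathcal T$, and
\[
XY=\mathcal T(X\otimes Y)=YX\qquad(Y\in\cN_-).
\]
This proves \eqref{eq:M}.

Now let the mutual informations be finite. Splitting clearly gives
$\Delta=0$. For the converse we apply the recovery theorem
\cite[Theorem~2.1]{JRSWW}, valid on separable spaces, with reference state
$\omega_{A_\pm}\otimes\mu$. For every $\cS$ it gives channels
$\mathcal R_\pm:U_\pm\to U$ such that
\[
I(A_\pm:U)-I(A_\pm:U_\pm)\ge
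-2\log\mathsf F\bigl(\omega_{A_\pm U},
(\id\otimes\mathcal R_\pm\cS_\pm)(\omega_{A_\pm U})\bigr),
\]
where $\mathsf F(\zeta,\zeta')=\norm{\sqrt\zeta\sqrt{\zeta'}}_1$. If
$\Delta=0$, suitable channels $(\mathcal R_+\otimes\mathcal R_-)\cS$ therefore
satisfy \eqref{eq:split} in the limit, and \eqref{eq:M} follows as above.

Product channels give $\Delta(\omega^{\otimes N})\le N\Delta(\omega)$. For any
$\cS:U^N\to U_+U_-$, the chain rule and the independence of the copies give
\[
I(A_\pm^N:U_\pm)=\sum_{k=1}^NI(A_{\pm,k}:U_\pm A_{\pm,1}\cdots A_{\pm,k-1}).
\]
A party holding only the $k$th copy of $U$ can prepare the other copies of
$\omega$, apply $\cS$, and output the two disjoint systems
$U_\pm A_{\pm,1}\cdots A_{\pm,k-1}$. So the two $k$th terms add up to at most
the supremum in \eqref{eq:loss}. Summing over $k$ gives the reverse
inequality.
\end{proof}

\section{Bilinear phases and Weyl operators on the memory}
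\label{sec:linear}

Let $\cO$ be an open ball centered at the origin, or all of $\R^d$. Call it
\emph{admissible} if
\[
K_i^{(u)}(s)K_i^{(v)}(t)\ne0\qquad(s,t\in\cO,\ u,v\in\R,\ i=1,2).
\]
Small balls are always admissible, because
\[
\norm{(K^{(u)}(s)K^{(v)}(t)-I)\mu^{1/2}}_\HS
\le\norm{(K(s)-I)\mu^{1/2}}_\HS+\norm{(K(t)-I)\mu^{1/2}}_\HS
\]
and the right side tends to zero with $s$ and $t$. If all $K_i(s)$ are
injective, then $\R^d$ is admissible.

\begin{proposition}[Linearization]\label{prop:linear}
Assume \eqref{eq:M}, and let $\cO$ be admissible. There are real matrices
$C(u)=-C(-u)\T$, common to both inputs, with the following property. Each
memory has a decomposition
\[
\cH\simeq\bigoplus_j\cH_j\otimes\cK_j,\qquad
\mu=\bigoplus_jp_j\varrho_j\otimes\nu_j,\qquad
K(s)=\bigoplus_j\varphi_j(s)V_j(s)\otimes I\quad(s\in\cO).
\]
Each $V=V_j$ is a strongly continuous unitary family on $\R^d$. Its
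translates under the modular group of $\varrho_j$ generate $\cB(\cH_j)$, and
\begin{equation}\label{eq:ccr}
\begin{aligned}
V(s)V(t)&=e^{-\ii s\T C(0)t/2}V(s+t),\\
V^{(u)}(s)V^{(v)}(t)&=e^{-\ii s\T C(u-v)t}\,V^{(v)}(t)V^{(u)}(s).
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
Call the operators $K_i^{(u)}(s)$ with $s\in\cO$ the generators of memory
$i$. They are closed under adjoints.

\emph{Step 1: commutation up to a phase.}
For $x_i=K_i^{(u)}(s)$ and $y_i=K_i^{(v)}(t)$, relation \eqref{eq:M} reads
$x_1y_1\otimes x_2y_2^*=y_1x_1\otimes y_2^*x_2$. Equal nonzero elementary
tensors have proportional factors. Hence there are nonzero scalars
$\lambda^{(i)}_u(s,t)$ with
\begin{equation}\label{eq:lambda}
K_i^{(u)}(s)K_i^{(v)}(t)=\lambda^{(i)}_{u-v}(s,t)\,K_i^{(v)}(t)K_i^{(u)}(s),
\qquad \lambda^{(1)}_u(s,t)\,\lambda^{(2)}_u(s,-t)=1.
\end{equation}
They are continuous in $(s,t)$, since the products are nonzero and strongly
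continuous. We now fix one memory and drop the index $i$.

For a generator $x$, the positive operators $xx^*$ and $x^*x$ are
proportional and have equal norms. Thus $x$ is normal. For normal $x,y$ we
have $\norm{xy}=\norm{\,|x|\,|y|\,}=\norm{yx}$, so $|\lambda|=1$; compare
\cite{BBP}. By the Fuglede--Putnam theorem, $xy=\lambda yx$ implies
$x^*y=\bar\lambda yx^*$. Consequently $x^*x$ commutes with every generator.

Apply Lemma~\ref{lem:blocks} to the von Neumann algebra of the generators.
For $s\in\cO$ we get $K(s)=\bigoplus_jk_j(s)\otimes I$, and the
$k_j^{(u)}(s)$ generate $\cB(\cH_j)$. Since $K(s)$ is normal and $K(s)^*K(s)$
is central, $k_j(s)$ is a unitary multiplied by a number $r_j(s)\in[0,1]$.
The function $r_j$ is continuous, and $r_j(0)=1$.

\emph{Step 2: positivity makes the phase bilinear.}
Lemma~\ref{lem:dilation} gives
\[
e^{\ii s\T\Omega h/2}K(s+h)-K(s)K(h)
=J^*\widetilde W(s)(I-JJ^*)\widetilde W(h)J.
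\]
For $h\in\cO$ we also have
$\norm{(I-JJ^*)\widetilde W(\pm h)J\Pi_j}^2=1-r_j(h)^2$. Restrict to block
$j$ and apply the modular group. For $s,h,s+h\in\cO$ this yields
\begin{equation}\label{eq:schwarz}
\norm{e^{\ii s\T\Omega h/2}k_j^{(u)}(s+h)-k_j^{(u)}(s)k_j^{(u)}(h)}
\le\sqrt{(1-r_j(s)^2)(1-r_j(h)^2)}.
\end{equation}

Fix $u\in\R$ and $t\in\cO$, and write $\lambda(s)=\lambda_u(s,t)$. Suppose
that $r_j(t)>0$. The unitary $y=k_j(t)/r_j(t)$ satisfies
$y^*k_j^{(u)}(s)y=\lambda(s)k_j^{(u)}(s)$ for all $s\in\cO$. Conjugation by
$y^m$ shows that \eqref{eq:schwarz} remains true when its first term is
multiplied by $\zeta^m$, where
\[
\zeta=\frac{\lambda(s+h)}{\lambda(s)\lambda(h)}.
\]
If $\zeta\ne1$, averaging over $m$ removes the first term. The second has
norm $r_j(s)r_j(h)$, so \eqref{eq:schwarz} gives $r_j(s)^2+r_j(h)^2\le1$. We
have proved that
\begin{equation}\label{eq:additive}
r_j(t)>0\ \text{ and }\ r_j(s)^2+r_j(h)^2>1
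\quad\Longrightarrow\quad\lambda(s+h)=\lambda(s)\lambda(h).
\end{equation}

Some block has $r_j(t)>0$. In that block \eqref{eq:additive} applies to all
small $s,h$, so $\lambda(h)=e^{-\ii h\T\xi}$ near zero for some $\xi\in\R^d$.
For any $s\in\cO$, admissibility supplies a block with $r_j(s)r_j(t)>0$, and
there \eqref{eq:additive} applies to all small $h$. Thus
$\lambda(s)e^{\ii s\T\xi}$ is locally constant on $\cO$, and equals $1$.

Since $\lambda_u(s,t)=\lambda_{-u}(t,s)^{-1}$, the same holds in the variable
$t$. The continuous logarithm of $\lambda_u$ on $\cO\times\cO$ that vanishes at
the origin is therefore linear in each variable. This gives
\[
\lambda_u(s,t)=e^{-\ii s\T C(u)t},\qquad C(u)=-C(-u)\T.
\]
By the second identity in \eqref{eq:lambda}, both memories have the same $C$.

\emph{Step 3: the Weyl family.}
Fix a block. For small $s$, conjugation by the unitary $k_j(s)/r_j(s)$
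multiplies each generator $k_j^{(v)}(t)$ by $e^{-\ii s\T C(-v)t}$. Taking
powers gives an inner automorphism of $\cB(\cH_j)$ with this property for
every $s\in\R^d$. These automorphisms are determined by their values on the
generators, so they define a continuous projective representation of
$\R^d$. By Bargmann's theorem \cite{Bargmann}, any such representation is
implemented by a strongly continuous unitary family $V_j$ with multiplier
$e^{-\ii s\T\Theta t/2}$, where $\Theta$ is real and antisymmetric.

For $s\in\cO$, the operator $V_j(s)^*k_j(s)$ commutes with all generators. It
is therefore a scalar $\varphi_j(s)$, which is nonzero near the origin. In
particular, the translates of $V_j$ generate $\cB(\cH_j)$. The second
relation in \eqref{eq:ccr} holds for small $s,t$, and extends to all $s,t$
because $V_j(s)=V_j(s/m)^m$. Setting $u=v$ gives $\Theta=C(0)$.
\end{proof}

\section{Thermal realization without moment assumptions}
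\label{sec:thermal}

In \cite[Sections~5 and~6]{HZH}, thermal modes are built from relations of
the form \eqref{eq:ccr} by using finite second moments of the generators. We
obtain the necessary summability from the KMS condition itself. The
comparison in Step~2 below is a familiar device for KMS states of Weyl
algebras; see \cite{RST}. The norm bound in Step~4 is taken from
\cite[Proposition~6.2]{HZH}.

\begin{proposition}[Thermal realization]\label{prop:thermal}
Let $\mu$ be a faithful state on $\cH$. Let $V$ be a strongly continuous
unitary family satisfying \eqref{eq:ccr}, whose modular translates generate
$\cB(\cH)$. There are a thermal factor and a real-linear map
$L:\R^d\to\ell^2(\cI;\C)$, depending only on $C$, and a unitary
identification under which
\[
\cH=\cH_Q,\qquad\mu=\tau_Q,\qquad V(s)=e^{\ii b\T s}D(Ls)
\]
for some $b\in\R^d$.
\end{proposition}

\begin{proof}
\emph{Step 1: the frequency expansion of $C$.}
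Let $\mathfrak W$ be the Banach algebra of series
\[
f(z)=\sum_{\theta\in\R}f_\theta e^{\ii\theta z},\qquad
\norm f_{\mathfrak W}=\sum_\theta|f_\theta|\max(1,e^{-\theta})<\infty.
\]
Its elements are bounded and continuous on the strip $0\le\Ima z\le1$, and
analytic inside it. For bounded $X,Y$, use the eigenbasis of $\mu$ to define
\[
f_{X,Y}(z)=\sum_{r,r'}\kappa_r(\kappa_r/\kappa_{r'})^{\ii z}X_{rr'}Y_{r'r}.
\]
Put $\norm X_\mu^2=\Tr[\mu(X^*X+XX^*)]$. By Cauchy--Schwarz,
\[
\norm{f_{X,Y}}_{\mathfrak W}
\le\sum_{r,r'}(\kappa_r+\kappa_{r'})|X_{rr'}Y_{r'r}|
\le\norm X_\mu\norm Y_\mu.
\]
The boundary values are
\begin{equation}\label{eq:kms}
f_{X,Y}(u)=\Tr[\mu\,\alpha_u(X)Y],\qquad
f_{X,Y}(u+\ii)=\Tr[\mu\,Y\alpha_u(X)].
\end{equation}

Take $X=V(\varepsilon e_k)$ and $Y=V(\varepsilon e_l)$. Then $f_{X,Y}$ depends
continuously on $\varepsilon$ in $\mathfrak W$, and equals $1$ at
$\varepsilon=0$. For small $\varepsilon$, the power series of the logarithm
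defines $h_\varepsilon=\log f_{X,Y}\in\mathfrak W$. By \eqref{eq:ccr} and
\eqref{eq:kms},
\[
h_\varepsilon(u+\ii)-h_\varepsilon(u)=\ii\varepsilon^2C(u)_{kl}
\]
modulo $2\pi\ii$. Continuity in $\varepsilon$ makes this an exact equality.
Fix a small $\varepsilon>0$. We obtain an absolutely convergent expansion
\[
\ii C(u)=\sum_{\theta\ne0}P_\theta e^{\ii\theta u},\qquad
(P_\theta)_{kl}=\varepsilon^{-2}(e^{-\theta}-1)(h_\varepsilon)_\theta.
\]
Since $C$ is real and $C(-u)=-C(u)\T$, uniqueness of the coefficients gives
$P_{-\theta}=-\overline{P_\theta}=-P_\theta\T$. So each $P_\theta$ is Hermitian.
Let $\Sigma$ be the countable set of $\theta>0$ with $P_\theta\ne0$, and put
$n_\theta=(e^\theta-1)^{-1}$. With the imaginary part taken entrywise,
\begin{equation}\label{eq:spectral}
C(u)=2\Ima\sum_{\theta\in\Sigma}P_\theta e^{\ii\theta u},\qquad
\sum_{\theta\in\Sigma}(n_\theta+1)\norm{P_\theta}<\infty.
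\end{equation}

\emph{Step 2: comparison with a Gaussian.}
Let $\cD$ be the space of finitely supported functions $a:\R\to\R^d$, with
shifts $(T_ua)(v)=a(v-u)$. Define
\begin{gather*}
\hat a(\theta)=\sum_ue^{-\ii\theta u}a(u),\qquad
\beta_\theta(a,b)=\hat a(\theta)^*P_\theta\hat b(\theta),\\
\sigma(a,b)=\sum_{u,v}a(u)\T C(u-v)b(v)
=2\Ima\sum_{\theta\in\Sigma}\beta_\theta(a,b).
\end{gather*}
With the product ordered by increasing $u$, put
\[
\mathscr W(a)=\exp\Bigl(\frac\ii2\sum_{u<v}a(u)\T C(u-v)a(v)\Bigr)
\prod_uV^{(u)}(a(u)).
\]
Reordering by \eqref{eq:ccr} gives
$\mathscr W(a)\mathscr W(b)=e^{-\ii\sigma(a,b)/2}\mathscr W(a+b)$. Also
$\alpha_u(\mathscr W(a))=\mathscr W(T_ua)$. We compare
\[
\chi(a)=\Tr[\mu\mathscr W(a)]\qquad\text{and}\qquad
\gamma(a)=\exp\Bigl(-\sum_{\theta\in\Sigma}(n_\theta+\tfrac12)\beta_\theta(a,a)\Bigr).
\]
For $a,b\in\cD$, let $f=f_{\mathscr W(a),\mathscr W(b)}$ and
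\[
g(z)=\gamma(a)\gamma(b)\exp\Bigl(-\sum_{\theta\in\Sigma}
\bigl[(n_\theta+1)e^{\ii\theta z}\beta_\theta(a,b)
+n_\theta e^{-\ii\theta z}\overline{\beta_\theta(a,b)}\bigr]\Bigr).
\]
Since $n_\theta e^\theta=n_\theta+1$, the bound \eqref{eq:spectral} shows that
$g$ and $1/g$ lie in $\mathfrak W$. Writing $\sigma_u=\sigma(T_ua,b)$, we have
\begin{align*}
f(u)&=e^{-\ii\sigma_u/2}\chi(T_ua+b),&
f(u+\ii)&=e^{\ii\sigma_u/2}\chi(T_ua+b),\\
g(u)&=e^{-\ii\sigma_u/2}\gamma(T_ua+b),&
g(u+\ii)&=e^{\ii\sigma_u/2}\gamma(T_ua+b).
\end{align*}
Thus $f/g$ has equal values on the two edges of the strip. It extends
periodically to a bounded entire function, and is constant. Hence
$\chi/\gamma$ is unchanged when $T_ua-a$ is added to its argument. Every
element of
\[
\cD_0:=\Bigl\{c\in\cD:\sum_uc(u)=0\Bigr\}
\]
is a finite sum of such differences. Therefore
\begin{equation}\label{eq:gaussian}
\chi(c)=\gamma(c)\qquad(c\in\cD_0).
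\end{equation}

\emph{Step 3: the modes.}
Fix $\theta_0\in\Sigma$ and $x\in\C^d$. Choose $\delta>0$ so that none of the
countably many nonzero numbers among $\delta\theta_0$ and
$\delta(\theta\pm\theta_0)$, $\theta\in\Sigma$, lies in $2\pi\mathbb Z$. Define
$c_m\in\cD_0$ by
\[
c_m(k\delta)=\frac2m\Rea(e^{\ii\theta_0k\delta}x)\quad(1\le k\le m),\qquad
c_m(0)=-\sum_{k=1}^mc_m(k\delta),
\]
and by zero elsewhere. Then $|\hat c_m|\le4|x|$. Summing geometric series
gives $\hat c_m(\theta_0)\to x$, and $\hat c_m(\theta)\to0$ for the other
$\theta\in\Sigma$. By \eqref{eq:gaussian}, $\gamma(c_m)\le1$. Dominated
convergence now gives $x^*P_{\theta_0}x\ge0$.

We may thus write $P_\theta=\sum_{\ell\in\cI_\theta}w_\ell w_\ell^*$, with
nonzero orthogonal $w_\ell\in\C^d$. Let $\cI$ be the disjoint union of the
$\cI_\theta$. For $\ell\in\cI_\theta$ and $a\in\cD$, set
\[
q_\ell=e^{-\theta},\qquad (La)_\ell=w_\ell^*\hat a(\theta).
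\]
We identify $s\in\R^d$ with the element of $\cD$ that has value $s$ at $u=0$
and vanishes elsewhere. All these choices involve only $C$, and
\begin{equation}\label{eq:match}
\sigma(a,b)=2\Ima\ip{La}{Lb},\qquad\gamma(a)=e^{-\norm{La}_\tau^2}.
\end{equation}
The vectors $Lc_m$ converge in $\norm\cdot_\tau$ to
$(w_\ell^*x)_{\ell\in\cI_{\theta_0}}$, extended by zero. So $L\cD_0$ is dense in
the space $\{z:\norm z_\tau<\infty\}$.

\emph{Step 4: identification of the representation.}
We do not yet know that $\sum_\ell q_\ell<\infty$. Let $\mathcal M$ be the von
Neumann tensor product of the algebras $\cB(\cF(\C))$ with respect to the
states $\tau(q_\ell)$. Let $\tau$ be its faithful normal product state. For
finitely supported $z,w$,
\[
\tau\bigl(|D(z)-D(w)|^2\bigr)=2-2\cos(\Ima\ip zw)\,e^{-\norm{z-w}_\tau^2}.
\]
Hence $D(z)\in\mathcal M$ extends strongly continuously to
$\norm z_\tau<\infty$, with the product law and expectations in \eqref{eq:D}.
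By density, the $D(Lc)$ with $c\in\cD_0$ generate $\mathcal M$.

By \eqref{eq:gaussian} and \eqref{eq:match}, the families $D(Lc)$ and
$\mathscr W(c)$, $c\in\cD_0$, have the same product law and the same
expectations in faithful normal states. Uniqueness of the GNS
representation gives a normal embedding $\pi:\mathcal M\to\cB(\cH)$ with
\[
\pi(D(Lc))=\mathscr W(c),\qquad\Tr[\mu\,\pi(\cdot)]=\tau.
\]
For $a\in\cD$, put $Z(a)=\mathscr W(a)\pi(D(La))^*$. By \eqref{eq:match}, it
commutes with $\mathscr W(\cD_0)$, and hence with $\pi(\mathcal M)$. Comparing
the two product laws then gives $Z(a)Z(b)=Z(a+b)$. So $Z(a)$ commutes with
every $\mathscr W(b)=Z(b)\pi(D(Lb))$, and is a scalar. It follows that
$\pi(\mathcal M)=\cB(\cH)$. On $\R^d$, the continuous character $Z$ equals
$e^{\ii b\T s}$ for some $b\in\R^d$.

For every finite $F\subset\cI$, the product form of $\tau$ now gives a tensor
factorization $\mu\simeq\bigl(\bigotimes_{\ell\in F}\tau(q_\ell)\bigr)\otimes\mu'_F$.
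Thus $0<\norm\mu\le\prod_{\ell\in F}(1-q_\ell)$, which implies
$\sum_\ell q_\ell<\infty$. Therefore $\tau_Q$ is a faithful density operator on
Fock space, and GNS uniqueness identifies $(\mathcal M,\tau)$ with
$(\cB(\cH_Q),\tau_Q)$. The resulting isomorphism $\cB(\cH_Q)\to\cB(\cH)$ is
implemented by a unitary.
\end{proof}

\section{Global reconstruction and converse}
\label{sec:global}

\subsection{Extension to all of phase space}

Assume \eqref{eq:M}, and let $\cO$ be admissible. Apply
Proposition~\ref{prop:thermal} in each block of Proposition~\ref{prop:linear}.
All blocks of both memories have the same $C$, and hence the same thermal
factor and the same $L$. Absorbing the characters $e^{\ii b\T s}$ into the
$\varphi_j^{(i)}$, we obtain \eqref{eq:Knormal} for $s\in\cO$. This is the
local statement for arbitrary inputs. If all $K_i(s)$ are injective, we take
$\cO=\R^d$. Under Carleman's condition we use the following lemma.

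\begin{lemma}[Unique continuation]\label{lem:continuation}
Suppose that an input satisfies \eqref{eq:carleman}. Let $Y$ be a bounded
operator on its memory, and let $\xi\in\R^d$. If
$K(s)Y=e^{\ii\xi\T s}YK(s)$ near the origin, then this holds for all $s$.
\end{lemma}

\begin{proof}
Fix eigenvectors $|r\rangle,|r'\rangle$ of $\mu$, and put
\[
F(s)=\langle r|\bigl(K(s)Y-e^{\ii\xi\T s}YK(s)\bigr)|r'\rangle.
\]
Fix $s$ and $k$. In $\widetilde W(s+he_k)$, move the factor
$\widetilde W(he_k)$ to the left in the first term and to the right in the
second. By Lemma~\ref{lem:dilation},
\[
F(s+he_k)=e^{\ii ch}\ip{e^{-\ii h\widetilde R_k}J|r\rangle}{x}
-e^{\ii c'h}\ip{x'}{e^{\ii h\widetilde R_k}J|r'\rangle},
\]
where the real numbers $c,c'$ and the vectors $x,x'$ do not depend on $h$.

Write $M_m=M_{k,m}$. This sequence is log-convex with $M_0=1$, so $M_m^{1/m}$
is nondecreasing. Also $M_1>0$, since $R_k$ has trivial kernel. By
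\eqref{eq:moments}, the $m$th derivative of the first term is bounded,
uniformly in $h$, by a fixed multiple of
\[
\sum_{l=0}^m\binom ml|c|^{m-l}M_l\le\bigl(|c|+M_m^{1/m}\bigr)^m
\le\bigl(1+|c|/M_1\bigr)^mM_m.
\]
The second term obeys the same bound with $c'$. By the Denjoy--Carleman
theorem, if $F$ vanishes on a segment parallel to a coordinate axis, it
vanishes on the whole line. Start from a cube around the origin and extend
in one coordinate at a time. This gives $F=0$.
\end{proof}

The local form \eqref{eq:Knormal} supplies the hypothesis of the lemma for
two kinds of operators. For $Y=D(w)\otimes I$ the phase is
$e^{-2\ii\Ima\ip{Ls}w}$, and for $Y\in I\otimes\bigoplus_j\cB(\cK_j)$ it is
$1$. Hence, for every $s\in\R^d$, the operator $(D(Ls)^*\otimes I)K(s)$
commutes with all these $Y$. Their commutant is $I\otimes\bigoplus_j\C I$. So
\eqref{eq:Knormal} holds on $\R^d$.

\subsection{The joint states and the converse}

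Assume \eqref{eq:Knormal} on $\R^d$, and drop the input index. Let $\Pi_j$
project onto $\cH_Q\otimes\cK_j$, and put
$\eta_j=p_j^{-1}\Tr_{\cK_j}[\Pi_j\rho\Pi_j]$. This is a state on $AQ$, with
memory marginal $\tau_Q$ and normalized function $\varphi_j(s)D(Ls)$. By
Lemma~\ref{lem:dilation}, it equals $(\Lambda_j\otimes\id)(\psi_{Q'Q})$ for a
channel satisfying \eqref{eq:linear}. The states $\rho$ and
$\bigoplus_jp_j\eta_j\otimes\nu_j$ have the same partial characteristic
function, so they coincide. This proves (ii)$\Rightarrow$(iii).

Conversely, (iii) implies \eqref{eq:Knormal}, because
$\Tr_{Q'}[\psi_{Q'Q}(X\otimes I)]=\tau_Q^{1/2}X\T\tau_Q^{1/2}$. By
\eqref{eq:D},
\[
K_i^{(u)}(s)=D(q^{\ii u}Ls)\otimes\bigoplus_j\varphi_j^{(i)}(s)I,
\]
where $q^{\ii u}$ acts coordinatewise. Exchanging the two operators in
\eqref{eq:M} produces the phase $e^{-2\ii\Ima\ip{q^{\ii u}Ls}{q^{\ii v}Lt}}$
on $U_1$ and its inverse on $U_2$. Thus \eqref{eq:M} holds, and
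Theorem~\ref{thm:main} is proved. \qed

\medskip
The division of the memory can be carried out explicitly. Mix the two
thermal factors on a balanced beam splitter, give one output to each
receiver, and give both receivers the two sector labels. The operators
$F_\pm(s)$ act only on the systems that receiver $\pm$ obtains.

\section{Sharpness of the moment condition}
\label{sec:sharp}

Without unique continuation, $K(s)$ can be diagonal near the origin and have
off-diagonal entries farther away.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The Denjoy--Carleman theorem and a rescaling give a smooth unit vector
$\phi\in L^2(\R)$, supported in $(-\frac12,\frac12)$, with
$\norm{\phi^{(m)}}_2\le c^mM_m$ for $m\ge1$. Write
$\mu=\sum_{r=1}^N\kappa_r|r\rangle\langle r|$, and let $\rho$ be the pure state
with vector
\[
\sum_{r=1}^N\sqrt{\kappa_r}\,\phi_r\otimes|r\rangle,\qquad
\phi_r(x)=\phi(x-2^r).
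\]
The $\phi_r$ are orthonormal, so the memory marginal is $\mu$. The momentum
moments are those of $\phi$. The position is bounded on the support of the
state, and $M_m\ge M_1^m$. Hence both moment bounds hold after increasing
$c$.

The operator $W(s)$ multiplies by a phase function and translates by
$-s_2$. By \eqref{eq:entries}, the entry $\langle r|K(s)|r'\rangle$ vanishes
unless
\[
|s_2-(2^r-2^{r'})|<1.
\]
The diagonal entries are $e^{\ii2^rs_1}\ip\phi{W(s)\phi}$. For $r\ne r'$, the
differences $2^r-2^{r'}$ are distinct nonzero even integers. Thus each $K(s)$
is a scalar multiple of a diagonal unitary or of a single off-diagonal
matrix unit. Since $\mu$ is diagonal, the same is true of $K^{(u)}(s)$.

To verify \eqref{eq:M}, it suffices to prove
\[
xy\otimes xy^*=yx\otimes y^*x
\]
when each of $x,y$ is a diagonal unitary or an off-diagonal matrix unit. If
at least one is a diagonal unitary, then $xy=\lambda yx$ and
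$xy^*=\bar\lambda y^*x$ with $|\lambda|=1$, and the identity follows.
Otherwise write $x=|a\rangle\langle b|$ and $y=|k\rangle\langle l|$, with
$k\ne l$. The left side is nonzero only if $k=b=l$, and the right side only
if $k=a=l$. So both vanish.

By Proposition~\ref{prop:bridge}, the memory splits. The state $\rho$ is
entangled, whereas a state of the form \eqref{eq:normal} with a
finite-dimensional memory is separable.
\end{proof}

\begin{remark}
For $N=2$, the splitting channel measures the parity of the two memory
qubits. It gives the remaining qubit to one receiver if the parity is even,
and to the other if it is odd. The same measurement produces a sum or a
difference of phases in Kuperberg's sieve \cite{Kuperberg}. If $\phi$ is
replaced by a Gaussian wave packet, however narrow,
Corollary~\ref{cor:finite} shows that exact splitting becomes impossible.
\end{remark}

\section{Conclusion}

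Dividing side information between a sum and a difference costs nothing
classically, but it strongly constrains a quantum memory. Under Carleman's
condition, a lossless division exists exactly when the relevant part of each
memory consists of a classical label and a common system of linearly coupled
thermal oscillators. The bosonic memory factor in the conditional
Kac--Bernstein theorem is therefore already forced by splitting, and
conditional independence only restricts the noise. With slower tails the
normal form persists near the origin of phase space, while further solutions
appear globally. Their classification remains open.

\appendix

\section{Beam-splitter outputs with zero Markov gap}
\label{app:gap}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Take as inputs the canonical purifications of $\rho_{A_i}$, with memories
$A_i^*$ restricted to their supports. Applying the conjugate beam splitter to
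the memories produces the canonical purification of $\omega_{A_+A_-}$. All
entropies below are finite. Purity gives
\[
I(A_\pm:A_+^*A_-^*)-I(A_\pm:A_\pm^*)=S_R(A_+:A_-)-I(A_+:A_-).
\]
So a zero gap implies $\Delta=0$, and \eqref{eq:normal} holds.

Since the inputs are pure, each has one sector, the residual factor is
one-dimensional, and the channel is given by an isometry
$S_i:\cH_{Q'}\to\cH_A$. With $L's=-\overline{Ls}$, we have
\[
\rho_{A_i}=S_i\tau_QS_i^*,\qquad S_i^*W(s)S_i=\varphi^{(i)}(s)D(L's).
\]
Define a real-linear map $X:\ell^2(\cI;\C)\to\R^d$ by
$s\T\Omega Xw=2\Ima\ip{L's}w$. It does not depend on $i$. The isometries
$S_iD(w)$ and $W(Xw)S_i$ compress each $W(s)$ to the same operator. They
therefore define the same channel, and
\begin{equation}\label{eq:intertwine}
S_iD(w)=c_i(w)W(Xw)S_i,\qquad|c_i(w)|=1.
\end{equation}
Comparing commutation phases gives $(Xw)\T\Omega Xw'=2\Ima\ip w{w'}$. Hence $X$
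is a symplectic embedding, and $m:=|\cI|\le n$. Completing a symplectic
basis, we obtain a symplectic Gaussian unitary $\Gamma$ with
$\Gamma^*W(Xw)\Gamma=D(w)\otimes I$.

By \eqref{eq:intertwine}, $c_i$ is now a continuous character. So
$c_i(w)D(w)=D(z_i)D(w)D(z_i)^*$ for some $z_i\in\C^m$. The isometry
$(D(z_i)^*\otimes I)\Gamma^*S_i$ intertwines $D(w)$ with $D(w)\otimes I$. By
irreducibility it has the form $x\mapsto x\otimes\phi_i$. This proves
\eqref{eq:gap}.

Conversely, conjugation by $\Gamma\otimes\Gamma$ commutes with the beam
splitter, and $\tau_Q\otimes\tau_Q$ is invariant under it. Up to local
unitaries, the output for \eqref{eq:gap} is thus the tensor product of
$\tau_Q\otimes\tau_Q$ and a pure bipartite state. The Markov gap is additive
and vanishes on both factors.
\end{proof}

\end{document}
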